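# ROUTING ARBITRARY LEARNERS WITH A DIMENSION-FREE HOLD-OUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experts fitted on target labels are usually routed with the help of held-out labels. For unrestricted learners, existing guarantees require a hold-out that grows linearly with the complexity of the router. We show that this growth can be avoided, and we determine when. Suppose the learners use $n$ labels and $k$ further labels are available. For two arbitrary learners and any router class of VC dimension $V$, the minimax excess squared loss is, up to a logarithm,

$$\min\Big\{1,\ \frac{V}{k+1},\ \frac1{k+1}+\sqrt{\frac Vn}\Big\}.$$

The minimax excess classification or prediction-set loss is its square root. Once $n$ is large relative to $V$, the number of extra labels therefore does not depend on the router class at all. A recursive leave-one-out procedure attains the new rate without assumptions on the learners or the distribution, whereas cross-validated stacking does not. The procedure also bounds expected negative transfer on overlapping regions and yields prediction sets with finite-sample marginal coverage without a calibration split.

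## 1 INTRODUCTION

Local transfer asks one small target sample to do two jobs: adapt the experts, and reveal where each adapted expert is useful. ROUTECP (Anonymous, 2027) combines entropy conditions on everything fitted to the target with separate validation, certification, and calibration samples. Such conditions are hard to justify for fine-tuned networks, and in its experiments 40% of the target labels are never used for fitting. This raises a basic question: *how many labels must be withheld from arbitrary experts in order to learn where each should be used?*

The standard answer comes from stacking and cross-validation (Wolpert, 1992; van der Vaart et al., 2006; Lecué and Mitchell, 2012; Maillard et al., 2021). Suppose each fit omits $k$ labels and the router class has log-cardinality $d$. The known remainders then have order $\sqrt{d/k}$, or $d/k$ for curved losses (Audibert, 2009), however many splits are averaged. Other guarantees assume stability (Bousquet and Elisseeff, 2002) or restrict the expert classes (Ghosh et al., 2026). Without such assumptions, recent results are negative. Cross-validation can be as inaccurate as a single fold (Nachum et al., 2025), and black-box tests of an algorithm's risk have little power (Luo and Barber, 2024). All this suggests that a router with $d$ degrees of freedom needs about $d$ withheld labels.

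We show that it need not. Our procedure, ROUTELOO, builds a gate for a sample from the gates of its leave-one-out subsamples. Each of those gates is updated on the point it has not seen, and the updates are pooled within the router class. Progress is measured by the log-loss of the gate at one random input. With $M$ experts this starts at $\log(M+1)$, whatever the value of $d$. Router complexity enters only through pooling, which uses all the inputs.

We prove three results. The first is an oracle inequality in which $d$ is charged to $n$ instead of $k$. The second is a matching lower bound for every VC class of binary routers, which holds even for procedures that know the learners completely. The third gives prediction sets with finite-sample coverage and near-oracle size from the same labels.

The recursion and the minimax rates are, to our knowledge, new. The ingredients we borrow are progressive exponential weighting (Audibert, 2009), entropic projection of marginals (Koolen et al., 2010), specialists (Freund et al., 1997), offset symmetrization (Liang et al., 2015), and online coverage tracking (Gibbs and Candès, 2021). The lower bound builds on sparse Gaussian mixtures near the detection boundary (Donoho and Jin, 2004). All proofs are in the appendix.

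## 2 LOCAL ROUTING OF ARBITRARY LEARNERS

Observations $Z_i=(X_i,Y_i)$ are i.i.d. from an unknown $P$. Each of $M\ge2$ learners maps $n\ge1$ observations and a random seed to a predictor $f_j$. A learner may contain source data, frozen modules, and any amount of target fine-tuning. The loss $\ell$ takes values in $[0,1]$. Measurability is assumed throughout.

A router is a map $\pi:\mathcal X\to\{0,1,\dots,M\}$. The value $0$ means that the router makes no claim at that input, and we call $\pi$ *total* if it never takes this value. Fix a class $\Pi$ and an integer $k\ge0$. Let $d\ge1$ be such that $\Pi$ has at most $e^d$ restrictions to any $2(n+k+1)$ inputs.

A procedure sees $n+k$ observations and predicts $\hat a(X)$ at an independent test point $(X,Y)$. Its regret is

$$\mathrm{Reg}(\pi)=\mathbb E\Big[\mathbf 1\{\pi(X)\ne0\}\big\{\ell(\hat a(X),Y)-\ell(f_{\pi(X)}(X),Y)\big\}\Big],\tag{2.1}$$

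where $f=(f_1,\dots,f_M)$ is fitted on $n$ observations. The expectation covers all data and randomization.

For total routers, (2.1) is the usual excess risk. If $\pi$ selects the target-only learner on a region $G$ and equals $0$ elsewhere, (2.1) is the expected negative transfer on $G$, weighted by the mass of $G$.

A loss on a convex action set is *$\beta$-exp-concave* if $a\mapsto e^{-\beta\ell(a,y)}$ is concave for every $y$. The squared loss $(a-y)^2/4$ on $[-1,1]$ has this property with $\beta=1/2$.

## 3 RECURSIVE LEAVE-ONE-OUT ROUTING

A *gate* $g$ assigns to each input a positive probability vector $g(x,\cdot)$ on $\{0,\dots,M\}$. Write $\bar g(x,\cdot)$ for its normalized restriction to $[M]$. Given losses $\ell_1,\dots,\ell_M$ at $x$ and a step size $\beta>0$, the *update* of $g$ at $x$ is the probability vector

$$q(0)=g(x,0),\qquad q(j)=\frac{g(x,j)e^{-\beta\ell_j}}{\sum_{l=1}^M\bar g(x,l)e^{-\beta\ell_l}}\quad(j\in[M]).\tag{3.1}$$

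A *pooling rule* turns pairs $(x_i,q_i)_{i\le m}$ into one gate. We use two such rules.

**General classes.** Put $T=\lceil\sqrt{Mn/(d\log(en))}\,\rceil$ and define

$$L^+(w)=\sum_{t=1}^T\Big(\frac1t+\frac1T\Big)(1-w)^t,\qquad \varphi(w)=\int_0^wL^+(u)\,du.$$

Keep one router for each restriction of $\Pi$ to $x_1,\dots,x_m$. For a distribution $\rho$ on these routers, let $w_\rho(x,j)=\rho\{\pi:\pi(x)=j\}$. Choose $\rho$ to maximize the concave function

$$\sum_{i=1}^m\sum_{j=0}^M\big\{\varphi(w_\rho(x_i,j))+w_\rho(x_i,j)\log q_i(j)\big\},\tag{3.2}$$

and return $g=(w_\rho+1/T)/\{1+(M+1)/T\}$.

**Finite partitions.** Suppose the routers are constant on each of $J$ fixed cells, and let $u$ be uniform on $\{0,\dots,M\}$. In each occupied cell, pick one of its indices $i$ uniformly at random and set $g=(nq_i+u)/(n+1)$ on that cell. On empty cells, set $g=u$.

**Algorithm 1** ROUTELOO

1. Draw $m$ uniformly from $\{n,\dots,n+k\}$.
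2. For $I\subseteq[m]$ with $|I|\ge n$, let $f_I$ denote the learners fitted on the first $n$ observations indexed by $I$. Distinct sets use independent seeds.
3. If $|I|=n$, let $g_I$ be the uniform gate.
4. If $|I|>n$, then for each $i\in I$ update $g_{I\setminus i}$ at $X_i$ with the losses $\ell(f_{I\setminus i,j}(X_i),Y_i)$. Pool the resulting pairs $(X_i,q_i)$ to obtain $g_I$.
5. At a test input $x$, draw $j\sim\bar g_{[m]}(x,\cdot)$ and return $f_{[m],j}(x)$. For an exp-concave loss, return the $\bar g_{[m]}(x,\cdot)$-average of the predictions instead.

In the randomized version, one expert is chosen before any expert is evaluated. The general rule fits each learner at most $(n+k+1)^k$ times. The partition rule follows only one chain of subsets per cell, so $Jk+1$ fits suffice.

**Prediction sets.** Suppose the learners return subsets of a finite label set $\mathcal Y$, and fix $\alpha\in(0,1)$. We attach a multiplier $\lambda_I$ to each index set, with $\lambda_I=0$ when $|I|=n$.

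If $\lambda_I<1/\alpha$, node $I$ outputs the set of an expert drawn from $\bar g_I$. Its gate is updated with the losses

$$\ell_j=\frac{|f_{I,j}(x)|/|\mathcal Y|+\lambda_I\mathbf 1\{y\notin f_{I,j}(x)\}}{1+1/\alpha}.$$

Otherwise the node outputs $\mathcal Y$ and uses zero losses.

Let $\mu_I(z)$ be the probability that the output of node $I$ misses the label of $z$. With $\gamma=1/(\alpha\sqrt{k+1})$, set

$$\lambda_I=\frac1{|I|}\sum_{i\in I}\big[\lambda_{I\setminus i}+\gamma\{\mu_{I\setminus i}(Z_i)-\alpha\}\big]_+.\tag{3.3}$$

Put $\delta=2/\sqrt{k+1}$. The final set $\hat C(x)$ equals $\mathcal Y$ with probability $\delta/(\alpha+\delta)$, and otherwise equals the output of node $[m]$.

## 4 THEORETICAL PROPERTIES

Define

$$\Gamma=\frac{\log(M+1)}{k+1}+\zeta,\qquad 
\zeta=\begin{cases}7\sqrt{Md\log(en)/n}&\text{for the general rule},\\[2pt] 2\log\{(M+1)(n+1)\}\sqrt{J/n}&\text{for the partition rule}.\end{cases}$$

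**Theorem 4.1.** *For all learners, all $P$, and every $\pi\in\Pi$, Algorithm 1 with $\beta=\sqrt{8\Gamma}$ satisfies*

$$\mathrm{Reg}(\pi)\le\sqrt{\Gamma/2}.$$

*If the loss is $\beta$-exp-concave with $\beta\le1$, the averaging version with that step size satisfies $\mathrm{Reg}(\pi)\le\Gamma/\beta$.*

The only term divided by $k+1$ is the cost of choosing among the experts at a single input. Adding partial routers to $\Pi$ bounds expected negative transfer on each region of a VC family, and the complexity of that family is also charged to $n$.

For the converse, let $\Pi$ be any class of maps from a representation space to $\{1,2\}$ with VC dimension $1\le V<\infty$. Inputs have the form $X=(H,U)$. As in ROUTECP, routers read only the representation $H$, while learners read all of $X$. Define

$$\mathcal M(n,k)=\sup_{\text{learners}}\ \inf_{\text{procedures}}\ \sup_{P,\ \pi\in\Pi}\mathrm{Reg}(\pi).$$

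The outer supremum ranges over pairs of learners and over the space in which $U$ lies. A procedure may depend on the learners, use unlimited computation, and return any prediction.

**Theorem 4.2.** *Let $Y\in\{-1,1\}$ and*

$$\Gamma_*=\min\Big\{1,\ \frac V{k+1},\ \frac1{k+1}+\sqrt{\frac Vn}\Big\}.$$

*There are absolute constants $c,C>0$ such that, for every such $\Pi$ and all $n\ge1$, $k\ge0$,*

$$c\,\Gamma_*\le\mathcal M(n,k)\le C\,\Gamma_*\log(n+k+1)\qquad\text{for squared loss},$$

$$c\sqrt{\Gamma_*}\le\mathcal M(n,k)\le C\sqrt{\Gamma_*\log(n+k+1)}\qquad\text{for zero-one loss}.$$

*The second line also holds for the prediction-set loss $|A|/2+\mathbf 1\{y\notin A\}$, $A\subseteq\{-1,1\}$.*

For $V\le n$, the rate has three regimes. It decreases as $1/k$ until $k\approx\sqrt{n/V}$. It then stays at $\sqrt{V/n}$ until $k\approx\sqrt{nV}$. Only beyond that point is the hold-out rate $V/k$ optimal.

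For set-valued learners and a total router, let $\mathrm{size}(\pi,f)$ and $\mathrm{miss}(\pi,f)$ be the mean of $|f_{\pi(X)}(X)|/|\mathcal Y|$ and the miscoverage, both conditional on the fit $f$.

**Proposition 4.3.** *For all learners and all $P$, the prediction-set procedure with $\beta=\sqrt{8\Gamma}$ satisfies $\mathbb P\{Y\in\hat C(X)\}\ge1-\alpha$. Moreover, for every total $\pi\in\Pi$,*

$$\frac{\mathbb E|\hat C(X)|}{|\mathcal Y|}\le\mathbb E\Big\{\mathrm{size}(\pi,f)+\frac{[\mathrm{miss}(\pi,f)-\alpha]_+}{\alpha}\Big\}+\frac{4\sqrt\Gamma}{\alpha}.$$

Coverage is marginal over the data and the randomization. The penalty vanishes for routers whose fitted sets attain the nominal level. Both guarantees concern the deployed set.

## 5 CONSEQUENCES

### 5.1 A threshold in the number of withheld labels

Theorems 4.1 and 4.2 determine how many extra labels are needed to reach a small regret $\varepsilon$.

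| Loss | Threshold $n_0$ | $k$ when $n\le cn_0$ | $k$ when $n/\log^2(en)\ge Cn_0$ |
|---|---|---|---|
| Squared | $V/\varepsilon^2$ | $\tilde\Theta(V/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| Zero-one or prediction-set | $V/\varepsilon^4$ | $\tilde\Theta(V/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$ |

The requirement falls by a factor of order $V$ while $n$ changes by only a polylogarithmic factor. In particular, if $V=o(n/\log^2n)$, the regret vanishes whenever $k\to\infty$, however slowly.

### 5.2 Cross-validated stacking does not attain the rate

The following example uses a parity learner, in the spirit of Kearns and Ron (1999). An input consists of a uniform cell in $[J]$ and an independent uniform sign $\sigma$. The label is independent of the input, with $\mathbb P(Y=1)=3/4$.

Learner 1 predicts $1$. Learner 2 predicts $\sigma\prod_i\sigma_iY_i$, where the product runs over its training points in the test cell. Their error rates are $1/4$ and $1/2$ for every training set.

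Consider choosing, in each cell, the learner with the smaller validation error averaged over all leave-$k$-out splits, where $k\ge1$. With probability at least $1/2$, the product of $\sigma_iY_i$ over all $r$ points of a cell equals $1$. Learner 2 is then correct on every validation point that is the only one held out from that cell. Its cross-validated error is therefore at most $kr/n$.

If $J/k\to\infty$ and $n/J\to\infty$, this error tends to zero in probability, while that of learner 1 tends to $1/4$. The regret of stacking is thus at least $1/8-o(1)$. On the same problem, ROUTELOO has regret $O\{k^{-1/2}+(J\log^2n/n)^{1/4}\}$.

## 6 CONCLUDING REMARKS

Above an explicit sample-size threshold, learning where to use each of two arbitrary experts requires the same order of withheld labels as choosing one of them globally.

The guarantees hold in expectation and compare with routers that may depend on $P$ but not on the realized sample. We do not obtain the sample-dependent comparison that a large hold-out provides. For general router classes, we also do not know whether the factor $\sqrt M$ or the exponential number of refits is necessary. The partition rule avoids both.

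## APPENDIX

## A THEORETICAL DETAILS AND PROOFS

We write $P_m$ for the empirical distribution of $m$ inputs. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

For the general rule we may assume $Md\log(en)\le n$. Otherwise $\Gamma>7$, and the regret and size bounds are trivial. The coverage proof does not use this assumption.

### A.1 Pooling and telescoping

**Lemma A.1.** *Let $X_1,\dots,X_m$ be i.i.d. with $m\ge n$, and let $q_1,\dots,q_m$ be positive probability vectors that depend arbitrarily on the data. Let $g$ be the pooled gate and $X$ a fresh input. For every $\pi\in\Pi$,*

$$\mathbb E\{-\log g(X,\pi(X))\}\le\frac1m\sum_{i=1}^m\mathbb E\{-\log q_i(\pi(X_i))\}+\zeta.$$

*Proof for the general rule.* Let $L(w)=\sum_{t=1}^T(1-w)^t/t$. For $0<w\le1$,

$$0\le-\log w-L(w)\le\sum_{t>T}\frac{e^{-wt}}t\le\int_T^\infty\frac{dt}{t(1+wt)}=\log\Big(1+\frac1{wT}\Big).$$

Also $w\sum_{t\ge1}(1-w)^t\le1$. By continuity, for all $w\in[0,1]$,

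$$-\log(w+1/T)\le L(w),\qquad wL^+(w)\le-w\log w+1/T.\tag{A.1}$$

Write $w(x)=w_\rho(x,\pi(x))$ and $w_{ij}=w_\rho(X_i,j)$. The first inequality in (A.1) gives

$$-\log g(x,\pi(x))\le L(w(x))+(M+1)/T.\tag{A.2}$$

The derivative of (3.2) at its maximizer, in the direction of the router representing $\pi$, is nonpositive. Hence

$$\sum_i\big\{L^+(w(X_i))+\log q_i(\pi(X_i))\big\}\le\sum_{i,j}w_{ij}\big\{L^+(w_{ij})+\log q_i(j)\big\}\le\frac{m(M+1)}T.\tag{A.3}$$

The last step uses (A.1) and the nonnegativity of relative entropy.

It remains to compare $PL(w)$ with $P_mL^+(w)$. Let $\mathcal B_t$ consist of the indicators of the sets

$$\{x:\pi_1(x)\ne\pi(x),\dots,\pi_t(x)\ne\pi(x)\},\qquad \pi_1,\dots,\pi_t\in\Pi.$$

Drawing $\pi_1,\dots,\pi_t$ independently from $\rho$ shows that $(1-w)^t$ lies in the convex hull of $\mathcal B_t$. Therefore

$$PL(w)-P_mL^+(w)\le\sum_{t=1}^T\frac1t\sup_{B\in\mathcal B_t}\{PB-(1+t/T)P_mB\}.$$

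Fix $t$ and put $a=t/T\le1$. Introduce a ghost sample $X_i'$ and independent uniform signs $\sigma_i$. Write $B_i=B(X_i)$ and $B_i'=B(X_i')$. By Jensen's inequality and symmetry, the expected supremum is at most

$$\frac1m\,\mathbb E\sup_{B\in\mathcal B_t}\sum_i\Big\{\Big(1+\frac a2\Big)\sigma_i(B_i'-B_i)-\frac a2(B_i'+B_i)\Big\}.$$

Condition on both samples. Since $(B_i'-B_i)^2\le B_i'+B_i$, the moment generating function of each sum is at most one at the argument $a/(1+a/2)^2$. There are at most $e^{td}$ distinct sums. The display is thus at most $(1+a/2)^2td/(am)\le9Td/(4m)$.

Summing over $t$ and adding (A.2) and (A.3) proves the claim with remainder

$$\frac{2(M+1)}T+\frac{9Td(1+\log T)}{4n}.$$

Put $T_0=\sqrt{Mn/(d\log(en))}$. Our assumption gives $2\le T_0\le n$, so $T_0\le T\le\min(3T_0/2,n)$. The remainder is at most $(3+27/8)\sqrt{Md\log(en)/n}\le\zeta$.

*Proof for the partition rule.* Let $W_G$ be the value of $-\log g(x,\pi(x))$ on the cell $G$. It lies in $[0,b]$, where $b=\log\{(M+1)(n+1)\}$. Averaging over the index selected in each cell gives

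$$\mathbb E\sum_GP_m(G)W_G\le\frac1m\sum_i\mathbb E\{-\log q_i(\pi(X_i))\}+\frac1n.$$

Replacing $P_m(G)$ by $P(G)$ adds at most

$$\frac b2\sum_G\mathbb E|P(G)-P_m(G)|\le\frac b2\sqrt{J/m}.$$

The two remainders sum to at most $\zeta$. □

For $n\le m\le n+k$, let $q^{(m)}$ be the update of $g_{[m]}$ at a fresh observation $(X,Y)$.

**Lemma A.2.** *For Algorithm 1 and its prediction-set version, every $\pi\in\Pi$ satisfies*

$$\frac1{k+1}\sum_{m=n}^{n+k}\mathbb E\log\frac{q^{(m)}(\pi(X))}{g_{[m]}(X,\pi(X))}\le\Gamma.$$

*Proof.* For the analysis only, extend the recursion to $n+k+1$ observations. Define

$$\Psi_m=\mathbb E\{-\log g_{[m]}(X,\pi(X))\}.$$

Then $\Psi_n=\log(M+1)$, and every $\Psi_m$ is nonnegative.

Let $I=[m+1]$. The fits, gate, and multiplier at $I\setminus i$ are independent of $Z_i$ and have the same joint law as those at $[m]$. Each pooled pair $(X_i,q_i)$ therefore has the law of $(X,q^{(m)})$. The pairs may be strongly dependent, which Lemma A.1 permits. It gives

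$$\Psi_{m+1}\le\mathbb E\{-\log q^{(m)}(\pi(X))\}+\zeta.$$

The $m$th expectation in the statement is thus at most $\Psi_m-\Psi_{m+1}+\zeta$. Summing over $m$ completes the proof. □

### A.2 Oracle inequality and minimax proofs

*Proof of Theorem 4.1.* The log-ratio in Lemma A.2 vanishes when $\pi(X)=0$. When $\pi(X)=j\ne0$, it equals

$$-\beta\ell_j-\log\sum_l\bar g(X,l)e^{-\beta\ell_l}.$$

By Hoeffding's lemma, this is at least $\beta\{\sum_l\bar g(X,l)\ell_l-\ell_j\}-\beta^2/8$. Each $f_{[m]}$ has the law of the comparator $f$, and $m$ is uniform. Hence $\mathrm{Reg}(\pi)\le\Gamma/\beta+\beta/8$, which equals $\sqrt{\Gamma/2}$ at the stated step size.

For an exp-concave loss, Jensen's inequality bounds the same log-ratio below by $\beta\{\ell(\hat a(X),Y)-\ell_j\}$. This gives $\mathrm{Reg}(\pi)\le\Gamma/\beta$. □

*Proof of Theorem 4.2.* Under the prediction-set loss, a singleton costs $1/2$ plus its zero-one loss. The empty and full sets cost the same as a uniformly random singleton. It therefore suffices to treat squared and zero-one loss.

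**Upper bounds.** Sauer's lemma allows $d=V\log(2n+2k+3)$. Theorem 4.1 gives the third term of $\Gamma_*$, and boundedness gives the first.

The second term is the usual hold-out bound. Fit the learners on the first $n$ observations. Place a uniform prior on the restrictions of $\Pi$ to the remaining $k$ inputs and the test input. Run exponential weights on a number of held-out observations drawn uniformly from $\{0,\dots,k\}$.

The prior is symmetric in these $k+1$ inputs, so the expected regret equals the expected average regret of an online run on them. This is at most $\sqrt{d/\{2(k+1)\}}$ for zero-one loss and $2d/(k+1)$ for squared loss.

**Lower bounds.** We use two choices of a number of cells $J$ and a signal size $\epsilon$:

$$J=1,\quad\epsilon^2=\frac1{64(k+1)};\qquad\qquad J=V,\quad\epsilon^2=\frac1{64}\min\Big\{1,\frac V{k+1},\sqrt{\frac Vn}\Big\}.$$

In both cases,

$$\epsilon\le\frac18,\qquad\frac{\epsilon^2k}J\le1,\qquad\epsilon^4\,\frac{n+k}J\Big(1-\frac1J\Big)\le1.\tag{A.4}$$

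Put $\eta=\epsilon$ for zero-one loss and $\eta=\epsilon^2$ for squared loss. One of the two choices has $\epsilon^2\ge\Gamma_*/128$, so it suffices to prove $\mathcal M(n,k)\gtrsim\eta$ under (A.4).

*Step 1: construction.* Set

$$s_0=\epsilon^2\lfloor n/J\rfloor,\qquad p=\tfrac12e^{-s_0},\qquad K=\big\lceil\sqrt{1+s_0}\,e^{9s_0/8}\big\rceil,\qquad b=\epsilon/8.$$

Let $H$ be uniform on $J$ points shattered by $\Pi$, which we call cells. We draw $P$ from a prior. Each cell is independently *active* with probability $\omega$, an absolute constant chosen in Step 5.

An active cell carries independent $\mathrm{Bernoulli}(p)$ parameters $\xi_1,\dots,\xi_K$. In an inactive cell, all $\xi_h$ are zero. The label $Y$ has mean $b$ and is independent of $H$. Given $Y$ and the cell, the features $U_h\sim N(\epsilon\xi_hY,1)$ are independent.

For a cell containing $r$ observations, put $s=r\epsilon^2$ and

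$$\Lambda_h=\exp\Big(\epsilon\sum_iY_iU_{ih}-\frac s2\Big),\qquad\rho_h=\frac{p\Lambda_h}{1-p+p\Lambda_h}.$$

Given $r$, the variable $\log\Lambda_h$ has law $N(-s/2,s)$ if $\xi_h=0$ and $N(s/2,s)$ if $\xi_h=1$. In an active cell, the $\Lambda_h$ are i.i.d. given $r$. Given the data in that cell, the $\xi_h$ are independent $\mathrm{Bernoulli}(\rho_h)$ variables.

Learner 1 predicts $1$ for zero-one loss and $b$ for squared loss. Learner 2 finds the first $h$ with $\Lambda_h\ge e^{s_0}$ in the test cell. It predicts $\mathrm{sign}(U_h)$ for zero-one loss and $b+(\epsilon/4)\,\mathrm{sign}(U_h)$ for squared loss. If there is no such $h$, it copies learner 1. The comparator router selects learner 2 exactly on the active cells.

*Step 2: learner 2 gains on an active cell.* Its cell count is $\mathrm{Bin}(n,1/J)$, which is at least $\lfloor n/J\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980). By (A.4) and Chebyshev's inequality, $s\in[s_0,s_0+3]$ with probability at least $1/4$.

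On this event, each coordinate passes the threshold with probability at least

$$\mathbb P\{N(0,1)\ge3\sqrt s/2\}\gtrsim\frac{e^{-9s/8}}{\sqrt{1+s}}\gtrsim\frac1K.$$

Some coordinate therefore passes with probability bounded away from zero, and any such coordinate has $\rho_h\ge1/3$.

Given the training data and the test label, $\mathrm{sign}(U_h)$ then has mean $\kappa Y$, where

$$\kappa=\rho_h\,\mathbb P\{|N(0,1)|\le\epsilon\}\ge\epsilon/4.$$

The gain over learner 1 is $(\kappa-b)/2\ge\epsilon/16$ for zero-one loss. For squared loss it is $\{\epsilon\kappa(1-b^2)/2-\epsilon^2/16\}/4\ge\epsilon^2/80$. Thus learner 2 has expected gain at least $c_1\eta$ on an active cell, for an absolute constant $c_1>0$.

*Step 3: activity is hard to detect.* Fix a procedure and condition on the cell of the test point. Give the procedure extra observations from this cell, if needed, until the cell contains $\lceil(s_0+1)/\epsilon^2\rceil$ of them. From now on, $s$, $\Lambda_h$, and $\rho_h$ refer to this enlarged sample, so $s\ge s_0+1$.

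The original count $r\sim\mathrm{Bin}(n+k,1/J)$ satisfies $\epsilon^2\mathbb Er\le s_0+2$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to its Bernoulli summands and using (A.4) gives $\mathbb Ee^{4\epsilon^2(r-\mathbb Er)}\le e^{16}$. Hence

$$\mathbb Ee^{4(s-s_0)}\lesssim1.\tag{A.5}$$

Let $E_0$ denote expectation given $s$ and $\xi_h=0$. Under this law, $\log(2p\Lambda_h)\sim N(-s/2-s_0,s)$. Since $z^2/(2s)\ge3z/2-9s/8$, its density at $u$ is at most

$$(2\pi s)^{-1/2}\,e^{-9s_0/8}\,e^{3(s-s_0)/8}\,e^{-3u/2}.$$

Put $\psi(t)=\min(t^2,t^{5/4})$, for which $\int\psi(e^u)e^{-3u/2}\,du=6$. The definition of $K$ and the bound $s\ge s_0+1$ yield

$$K\,E_0\psi(p\Lambda_h)\lesssim e^{s-s_0}.\tag{A.6}$$

Let $Q_1$ and $Q_0$ be the joint laws of the enlarged sample, the test point, and the procedure's seed, given that the test cell is active and inactive, respectively. The counts, labels, and other cells have the same law under both.

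Each coordinate of the test cell contributes an independent likelihood ratio $1+z_h$, where $z_h=p(\Lambda_h-1)$. In this calculation $\Lambda_h$ includes the test point, which increases $s$ by $\epsilon^2$. The function $(1+z)\log(1+z)-z$ is at most $p^2$ on $[-p,0]$ and at most $4\psi(z)$ for $z>0$. Since $Kp^2\lesssim1$, (A.5) and (A.6) give $\mathrm{KL}(Q_1\|Q_0)\lesssim1$. By data processing, every event $B$ satisfies

$$Q_1(B)\log\{1/Q_0(B)\}\le\mathrm{KL}(Q_1\|Q_0)+\log2\lesssim1.\tag{A.7}$$

*Step 4: the available gain is small.* Let $b+\Delta$ be the conditional mean of $Y$ under $Q_1$, given everything the procedure sees. Bayes' rule gives

$$b+\Delta=\tanh\Big\{\operatorname{artanh}b+\frac12\sum_hF_h(U_h)\Big\},\qquad F_h(u)=\log\frac{1-\rho_h+\rho_he^{\epsilon u-\epsilon^2/2}}{1-\rho_h+\rho_he^{-\epsilon u-\epsilon^2/2}}.$$

In particular, $|\Delta|\le|\sum_hF_h(U_h)|$. Each $F_h$ is odd. The derivative of $t\mapsto\log(1-\rho_h+\rho_he^t)$ is at most $\rho_he^{\max(t,0)}$, so $|F_h(u)|\le2\rho_h\epsilon|u|e^{\epsilon|u|}$.

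Condition on the sample and $Y$. The $U_h$ are independent, with laws $(1-\rho_h)N(0,1)+\rho_hN(\epsilon Y,1)$. It follows that $\|F_h(U_h)\|_4\lesssim\epsilon\rho_h$. For a standard normal $W$, oddness and Cauchy-Schwarz give

$$|\mathbb EF_h(U_h)|=\rho_h\big|\mathbb E\{F_h(W)(e^{\epsilon YW-\epsilon^2/2}-1)\}\big|\lesssim\epsilon^2\rho_h^2.$$

With $R=\sum_h\rho_h^2$, the conditional fourth moment of $\Delta$ is therefore $\lesssim\epsilon^4(R^2+R^4)$.

Given $s$, the variable $R$ is a sum of independent $[0,1]$-valued variables. By (A.6), its mean is

$$K\,E_0\frac{(p\Lambda_h)^2}{1-p+p\Lambda_h}\le2K\,E_0\psi(p\Lambda_h)\lesssim e^{s-s_0}.$$

Expanding the fourth power gives $\mathbb E(R^4\mid s)\lesssim e^{4(s-s_0)}$. By (A.5),

$$\mathbb E_{Q_1}\Delta^4\lesssim\epsilon^4.\tag{A.8}$$

*Step 5: conclusion.* Let $a$ be the procedure's prediction. Write $D_0$ for its expected excess loss over learner 1 under $Q_0$, and $D_1$ for its expected gain over learner 1 under $Q_1$. Under $Q_0$, the test label is independent of $a$.

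For zero-one loss, take $B=\{a=-1\}$. Then $D_0=bQ_0(B)$, and (A.8) gives

$$D_1\le\mathbb E_{Q_1}(\mathbf 1_B|\Delta|)\lesssim\epsilon\,Q_1(B)^{1/2}.$$

For squared loss, take $B=\{|a-b|>\theta\epsilon\}$ with $0<\theta\le1$. Then $D_0\ge\theta^2\epsilon^2Q_0(B)/4$, and

$$4D_1=\mathbb E_{Q_1}\{2(a-b)\Delta-(a-b)^2\}\le\mathbb E_{Q_1}\{\mathbf 1_B\Delta^2+2\theta\epsilon|\Delta|\}\lesssim\epsilon^2\{Q_1(B)^{1/2}+\theta\}.$$

Fix $\theta$ to be a sufficiently small absolute constant. For either loss, $D_0\ge0$ and $D_1\le C_1\eta$ for an absolute constant $C_1$. By (A.7), there is an absolute constant $\delta_0>0$ such that $Q_0(B)\le\delta_0$ implies $D_1\le c_1\eta/2$. If instead $Q_0(B)>\delta_0$, then $D_0\ge c_2\eta$ for an absolute constant $c_2>0$.

Choose $\omega=\min\{1/2,\,c_2/(4C_1)\}$. The prior-averaged regret in the test cell is at least

$$(1-\omega)D_0+\omega(c_1\eta-D_1)\ge\min\{\omega c_1/2,\ c_2/4\}\,\eta.$$

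This holds for every cell and every procedure, which proves the lower bound. □

### A.3 Coverage and set size

*Proof of Proposition 4.3.* Write $\lambda_m=\lambda_{[m]}$. Let $\mu_m$ and $S_m$ be the miss probability and normalized size of the output of node $[m]$ at a fresh observation, both averaged over the choice of expert. Let $\overline{\mathbb E}$ denote expectation with $m$ uniform on $\{n,\dots,n+k\}$.

A node with multiplier at least $1/\alpha$ never misses. Induction in (3.3) therefore gives $0\le\lambda_I\le1/\alpha+\gamma$. The equality in law used in Lemma A.2, together with Jensen's inequality, gives

$$\mathbb E\lambda_{m+1}\ge\mathbb E\lambda_m+\gamma(\mathbb E\mu_m-\alpha),\qquad
\mathbb E\lambda_{m+1}^2\le\mathbb E\lambda_m^2+2\gamma\,\mathbb E\{\lambda_m(\mu_m-\alpha)\}+\gamma^2.$$

Summing from $\lambda_n=0$ yields

$$\overline{\mathbb E}\mu_m\le\alpha+\frac{1/\alpha+\gamma}{\gamma(k+1)}\le\alpha+\delta,\qquad\overline{\mathbb E}\{\lambda_m(\mu_m-\alpha)\}\ge-\frac\gamma2.\tag{A.9}$$

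The final randomization multiplies the miss probability by $\alpha/(\alpha+\delta)$. This proves coverage.

For the size bound, fix a total router $\pi$. Let $D_m=\sum_j\bar g_{[m]}(X,j)\ell_j-\ell_{\pi(X)}$, computed with the losses of node $[m]$. Lemma A.2 and Hoeffding's lemma give $\overline{\mathbb E}D_m\le\sqrt{\Gamma/2}$, as in Theorem 4.1.

Conditional on the node's fits $f$, gate, and multiplier, consider the mean of

$$S_m+\lambda_m(\mu_m-\alpha)-(1+1/\alpha)D_m.$$

If $\lambda_m<1/\alpha$, this mean equals $\mathrm{size}(\pi,f)+\lambda_m\{\mathrm{miss}(\pi,f)-\alpha\}$. Otherwise it equals $1-\lambda_m\alpha\le0$. In both cases it is at most $\mathrm{size}(\pi,f)+[\mathrm{miss}(\pi,f)-\alpha]_+/\alpha$.

Take expectations and apply (A.9). The final randomization adds at most $\delta/\alpha$ to the normalized size. Since $\Gamma\ge1/(k+1)$, the total remainder is at most

$$\Big(1+\frac1\alpha\Big)\sqrt{\frac\Gamma2}+\frac\gamma2+\frac\delta\alpha\le\frac1\alpha\Big(\sqrt{2\Gamma}+\frac{5}{2\sqrt{k+1}}\Big)\le\frac{4\sqrt\Gamma}\alpha.\qquad\square$$
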